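\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Descent Lemma for Large Learning Rate:\\ A Short Proof of Convergence and Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Chen, Zhao and Tao proved that Gradient Descent (GD) for factorizing a scalar into two vectors converges for learning rates up to about $4/L$, twice the classical threshold, and that the limiting factors are balanced. Their proof follows the trajectory through a detailed partition of the state space. Later proofs use a monotone quantity, but it is constant on a set of balanced points, which then needs its own analysis. We give an elementary proof of about one page. It uses a single potential, a quadratic divided by the square of another quadratic, which drops at every step by at least a fixed multiple of the squared gradient norm. The proof covers the larger, sharp range of learning rates found by Liang and Mont\'ufar. The same potential also proves the theorems of Wang et al.\ on rank-$1$ approximation of an isotropic matrix.
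\end{abstract}

\section{Introduction}

The textbook analysis of GD rests on the descent lemma. If the gradient is $L$-Lipschitz and the learning rate is below $2/L$, each step lowers the loss by a multiple of the squared gradient norm, so the gradients tend to zero. Larger learning rates are often useful in training \citep{lewkowycz}, but the loss then oscillates and this argument is lost.

A basic model for this regime is the matrix factorization problem
\begin{equation}\label{eq:mf}
\min_{X,Y\in\RR^{n\times d}}\ \tfrac12\norm{A-XY^\top}_{\sf F}^2 .
\end{equation}
For $n=1$, we write the factors as column vectors $x,y\in\RR^d$ and take $A=\mu>0$. The loss is $f(x,y)=\frac12(\mu-x^\top y)^2$, and GD with learning rate $h$ reads
\begin{equation}\label{eq:gd}
x_{k+1}=x_k+h(\mu-x_k^\top y_k)y_k,\qquad y_{k+1}=y_k+h(\mu-x_k^\top y_k)x_k .
\end{equation}
The main theorem of \citet[Theorem 1.1, stated formally as Theorems 3.1 and 3.2]{wang} says that \eqref{eq:gd} converges for $h$ up to about $4/L$, and that the limit satisfies $\norm{x}^2+\norm{y}^2\le 2/h$. Here $L$ is the top Hessian eigenvalue at the initial point. The known proofs are much longer than the textbook argument, which raises two questions:
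\begin{center}\it
Can another function take the place of the loss in the descent lemma?\\
Do convergence and balancing then follow by elementary means?
\end{center}
The answer to both is yes.

\begin{theorem}[Informal version of Lemma \ref{lem:descent} and Theorems \ref{thm:conv} \& \ref{thm:bal}]
Let $h\mu<1$ and
\[
\Phi(x,y)=\frac{\frac h2(\norm{x}^2+\norm{y}^2)+h^2\mu(\mu-x^\top y)-1}
{\big[\,4-h(\norm{x}^2+\norm{y}^2)-h^2\mu(\mu-x^\top y)\,\big]^2}.
\]
GD preserves the ellipsoid on which the square bracket is positive. There $\Phi$ is bounded below, and
\[
\Phi(x_{k+1},y_{k+1})\le\Phi(x_k,y_k)-\tfrac1{64}(1-h\mu)^2h^3\,\norm{\nabla f(x_k,y_k)}^2 .
\]
From almost every point of the ellipsoid, GD converges to a global minimum with $\norm{x}^2+\norm{y}^2\le 2/h$.
\end{theorem}

The ellipsoid contains every initial point allowed by \citet{wang}. Convergence on this larger set is due to \citet{liang}; our contribution is the potential $\Phi$ and the proof it gives. Beyond algebra and limits of sequences, we use only the fact that the zero set of a nonzero polynomial has Lebesgue measure zero.

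Section \ref{sec:background} recalls the learning rate conditions and the earlier proofs. Section \ref{sec:scalar} states the results for scalar factorization, Section \ref{sec:rank1} applies the potential to rank-$1$ approximation, and Section \ref{sec:discussion} concludes. The complete proof of the main theorem is in Appendix \ref{app:scalar}.

\section{Background and Related Work}\label{sec:background}

\paragraph{Notations.} $\norm{\cdot}$ is the Euclidean norm, and a null set is a set of Lebesgue measure zero. A subscript $+$ denotes the value of a quantity after one GD step.

\paragraph{Sharp and flat minima.}
At a global minimum of $f$, the Hessian is the outer product of the vector $(y,x)$ with itself. Its top eigenvalue is $\norm{x}^2+\norm{y}^2=\norm{x-y}^2+2\mu$. An upper bound on this number therefore says both that the minimum is flat and that its factors are balanced.

\paragraph{Large learning rate.}
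\citet{wang} assume
\begin{equation}\label{eq:wang}
h\le\min\left\{\frac{4}{\norm{x_0}^2+\norm{y_0}^2+4\mu},\ \frac1{3\mu}\right\}.
\end{equation}
Near a very unbalanced minimum this bound is close to $4/L$. We need only the weaker condition
\begin{equation}\label{eq:sharp}
h\mu<1,\qquad h(\norm{x_0}^2+\norm{y_0}^2)+h^2\mu(\mu-x_0^\top y_0)<4 .
\end{equation}
It is equivalent to $h<\min\{1/\mu,\,8/Q(x_0,y_0)\}$, where
\[
Q(x,y)=\norm{x}^2+\norm{y}^2+\sqrt{(\norm{x}^2+\norm{y}^2)^2+16\mu(\mu-x^\top y)} .
\]
\citet{liang} showed that this is the exact threshold for almost every initial point.

\paragraph{Related work.}
The proof of \citet{wang} has two phases and sixteen lemmas. It combines one-step and two-step estimates on a partition of the state space, and controls exceptional points with the co-area formula. \citet{liang} instead show that $Q$ is monotone along trajectories. However, $Q$ equals $4\mu$ on the whole set $\{x=y,\ \norm{x}^2\le2\mu\}$, where GD keeps moving. Monotonicity of $Q$ therefore does not decide what happens to trajectories that approach this set.

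The closest work, and the simplest earlier argument we know, is that of \citet{moon}. For $\mu=1$ it describes the level sets of $Q$ by the quadratics
\[
I(\tau)=\tau(\norm{x}^2+\norm{y}^2)-\tau^2x^\top y+\tau^2-4 ,
\]
and follows the root $\tau_k=8/Q(x_k,y_k)$. The proof splits according to the limit of $\tau_k$. When the trajectory approaches the balanced set, it classifies the orbits of a one-dimensional cubic map and transfers the result to GD through internal chain transitivity \citep{hirsch}. Null sets are handled with a theorem of \citet{ponomarev}. That approach also describes period-$2$ limits for $h\mu>1$, which ours does not.

Our potential is built from two fixed members of Moon's family: for $\mu=1$ it is $I(2h)/(4I(h)^2)$. The recursions \eqref{eq:D} and \eqref{eq:N} below, which we verify directly, are the cases $\tau=h$ and $\tau=2h$ of the identity in \citet[eqs.\ (5)--(6)]{moon}. What is new, to our knowledge, is that this quotient decreases strictly at every noncritical point of the ellipsoid, including the balanced ones. The case distinction, the one-dimensional classification and the limit-set theory are then unnecessary.

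Several smaller ingredients are also known. The reduction to two scalar variables appears in \citet{lewkowycz} and \citet{liang}. The recursions for the residual, the imbalance and the Gram determinant appear in \citet{wang}, as does the idea that GD can converge to a sharp minimum only by landing on it. The contraction of the imbalance is studied further by \citet{beneventano} and \citet{hofmann}, and \citet{kreisler} give a related monotone quantity for scalar networks.

\section{Overparameterized scalar factorization}\label{sec:scalar}

Fix $d\ge1$, $\mu>0$ and $h>0$. The next two statements contain Theorems 3.1 and 3.2 of \citet{wang}.

\begin{theorem}[Convergence]\label{thm:conv}
There is a null set $\cB\subset\RR^d\times\RR^d$ with the following property. If $(x_0,y_0)\notin\cB$ satisfies \eqref{eq:wang}, or more generally \eqref{eq:sharp}, then the iterates \eqref{eq:gd} converge to a global minimum $(x_\infty,y_\infty)$ of $f$.
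\end{theorem}

\begin{theorem}[Balancing]\label{thm:bal}
The limit in Theorem \ref{thm:conv} satisfies
\[
\norm{x_\infty}^2+\norm{y_\infty}^2\le\frac2h
\qquad\text{and}\qquad
\norm{x_\infty-y_\infty}^2\le\frac2h-2\mu .
\]
\end{theorem}

The set $\cB$ has to depend on the learning rate. Indeed, $h=1/(x_0^\top y_0-\mu)$ gives $x_k=-y_k$ for all $k\ge1$, and this $h$ satisfies \eqref{eq:wang} near every point with $x_0=y_0$ and $\norm{x_0}^2>4\mu$. Wang et al.\ also choose $h$ from the initial point, by the rule
\begin{equation}\label{eq:rule}
h=\frac4{\norm{x_0}^2+\norm{y_0}^2+4c\mu}\qquad\text{with $c\ge1$ fixed}.
\end{equation}
We prove both theorems for this choice too, with $\cB$ depending on $c$. This gives their Corollary 3.3.

\begin{corollary}[From unbalanced to balanced]\label{cor}
For almost every $(x_0,y_0)$ with $|x_0^\top y_0-\mu|<\mu$ and $\norm{x_0}^2+\norm{y_0}^2>8\mu$, the limit of GD with learning rate \eqref{eq:rule} and $c=1$ satisfies
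\[
\norm{x_\infty-y_\infty}^2<\tfrac12\norm{x_0-y_0}^2+2\mu .
\]
\end{corollary}

\paragraph{Technical Overview.}
Replace $(x,y)$ by $\sqrt h\,(x,y)$. In the new variables, put
\[
m=h\mu,\qquad s=\tfrac12(\norm{x}^2+\norm{y}^2),\qquad z=x^\top y,\qquad e=m-z .
\]
Then $|z|\le s$, and GD becomes $x_+=x+ey$, $y_+=y+ex$. The potential is
\[
\Phi=\frac{N}{D^2},\qquad\text{where}\quad N=s+me-1,\quad D=4-2s-me ,
\]
and condition \eqref{eq:sharp} says that $m<1$ and $D_0>0$.

\begin{lemma}[Descent]\label{lem:descent}
Let $0<m<1$. At every point with $D>0$,
\[
s<2+m,\qquad \Phi\ge-\frac1{4(1-m)},\qquad D_+>0,\qquad
\Phi_+\le\Phi-\frac{(1-m)^2}{32}\,se^2 .
\]
\end{lemma}

The exponent in $N/D^2$ has a simple origin. To first order in the residual $e$, a step multiplies $D$ by $1-me$ and $N$ by $1-2me$. These terms change sign as GD oscillates across the valley of minima. They cancel in the quotient, and the remainder turns out to have one sign.

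Summing the lemma gives $s_ke_k^2\to0$. Two outcomes remain to be excluded: the saddle at the origin, and minima that are too sharp. Near the saddle $x+y$ grows geometrically, and near a sharp minimum $e$ does. Either outcome thus forces one of these quantities to vanish after finitely many steps, which is a polynomial condition on the initial point.

\section{Rank-1 approximation of isotropic $A$}\label{sec:rank1}

Now take $d=1$ and $A=\mu I_n$ in \eqref{eq:mf}, with $\mu>0$:
\begin{equation}\label{eq:rank1}
\min_{x,y\in\RR^n}\ \tfrac12\norm{\mu I_n-xy^\top}_{\sf F}^2 .
\end{equation}
Here the factors must also become parallel. The same $\Phi$ still decreases, and its decrement controls the residual and the misalignment together.

\begin{theorem}[Alignment, convergence and balancing]\label{thm:rank1}
Fix $h>0$. For almost every $(x_0,y_0)$ such that
\[
h\le\min\left\{\frac{4}{\norm{x_0}^2+\norm{y_0}^2+4\mu},\ \frac1{5\mu}\right\},
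\]
GD for \eqref{eq:rank1} satisfies $\cos\angle(x_k,y_k)\to1$ and converges to a global minimum that obeys both bounds of Theorem \ref{thm:bal}. The same holds when $h$ is given by \eqref{eq:rule} with $c>1$.
\end{theorem}

This contains Theorems 4.1--4.3 of \citet{wang}, which have $4\sqrt7\mu$ and $2\sqrt7\mu$ in place of $4\mu$ and $5\mu$. For the related target $\operatorname{diag}(I_{n-1},0)$, \citet[Theorem 3]{moon} allows larger values of $h\mu$ and proves convergence to the set of minima. Theorem \ref{thm:rank1} is proved in Appendix \ref{app:rank1} and is not needed for Section \ref{sec:scalar}.

\section{Conclusion and Discussion}\label{sec:discussion}

For scalar factorization, GD with a large learning rate is a descent method for a rational function that depends on $h$. One inequality covers both the searching phase and the converging phase described by \citet{wang}, and balancing follows from a ratio test on the residual.

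We have not treated a general matrix $A$. There \citet[Theorem 5.1]{wang} give a separate balancing result that assumes convergence. It would be interesting to know whether a matrix analogue of $N/D^2$ can supply that convergence.

\appendix

\section{Proof of Theorem \ref{thm:conv}, Theorem \ref{thm:bal}, and Corollary \ref{cor}}\label{app:scalar}

We use the rescaled variables of Section \ref{sec:scalar} and put $M=1-ez=1-me+e^2$. Expanding the update gives $z_+=(1+e^2)z+2es$ and
\begin{equation}\label{eq:rec}
x_+\pm y_+=(1\pm e)(x\pm y),\qquad s_+=(1+e^2)s+2ez,\qquad e_+=e(M-2s).
\end{equation}
We first deduce the theorems from Lemma \ref{lem:descent}, and then prove the lemma.

\begin{proof}[Proof of Theorems \ref{thm:conv} and \ref{thm:bal}]
Condition \eqref{eq:wang} says that $m\le\frac13$ and $s_0\le2-2m$. The latter gives
\begin{equation}\label{eq:init}
e_0\le m+s_0\le2-m,\qquad D_0\ge4m-m(2-m)>2m .
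\end{equation}
So it suffices to assume \eqref{eq:sharp}.

\emph{The null set.} Let $\cB$ consist of the initial points for which $x_0+y_0=0$, or $e_k(1+e_k)=0$ for some $k$. Each $e_k(1+e_k)$ is a polynomial in the original initial point; under the rule \eqref{eq:rule} it is a rational function with positive denominator. It is nonzero at the origin, where $e_k=h\mu$ for all $k$. Hence $\cB$ is null. Outside $\cB$ we have $e_k\ne0$ and, by \eqref{eq:rec}, $x_k+y_k\neq0$ for all $k$.

\emph{The residual tends to zero.} By Lemma \ref{lem:descent}, the trajectory is bounded and $\sum_k s_ke_k^2<\infty$. Since $|m-e_k|=|z_k|\le s_k$, it follows that
\[
e_k^2\,|m-e_k|\to0,\qquad |e_{k+1}-e_k|\le(2+|e_k|)\,s_k|e_k|\to0 .
\]
Thus $e_k$ approaches the set $\{0,m\}$ with vanishing increments, so it converges to $0$ or to $m$. In the second case the nonzero vector $x_k+y_k$ is multiplied by factors tending to $1+m$, contradicting boundedness. So $e_k\to0$ and $z_k\to m$.

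\emph{The iterates converge.} From $\norm{x\pm y}^2=2(s\pm z)$ and \eqref{eq:rec},
\[
s_+^2-z_+^2=(1-e^2)^2(s^2-z^2).
\]
For large $k$ we have $|e_k|<1$, so the nonnegative sequence $s_k^2-z_k^2$ is eventually nonincreasing. Hence $s_k$ has a limit $s_\infty$, and the lengths $\norm{x_k\pm y_k}$ converge. For large $k$, each step multiplies $x_k\pm y_k$ by a positive scalar, so these vectors converge too. The limit has $e=0$ and is a global minimum.

\emph{Balancing.} By \eqref{eq:rec}, $e_{k+1}/e_k\to1-2s_\infty$. Since $e_k\to0$, we must have $|1-2s_\infty|\le1$, so $s_\infty\le1$. In the original variables this is $\norm{x_\infty}^2+\norm{y_\infty}^2\le2/h$. Subtracting $2x_\infty^\top y_\infty=2\mu$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition \eqref{eq:wang} holds. In the original variables, Theorem \ref{thm:bal} gives
\[
\norm{x_\infty-y_\infty}^2\le\tfrac2h-2\mu=\tfrac12\norm{x_0-y_0}^2+x_0^\top y_0<\tfrac12\norm{x_0-y_0}^2+2\mu .\qedhere
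\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Since $z\le s$, we have $D=4-m^2-2s+mz\le(2-m)(2+m-s)$. Thus $D\le4$ everywhere, and $D>0$ forces $s<2+m$. Then $N+D=3-s>1-m$, so
\[
\Phi\ge\frac{1-m}{D^2}-\frac1D\ge-\frac1{4(1-m)} .
\]
Next, substitute \eqref{eq:rec} into the definitions of $D$ and $N$:
\begin{align}
D_+&=4(1-ez)-2s(1-me+e^2)-meM=MD,\label{eq:D}\\
N_+&=(1-2me+e^2)s+2ez+meM-1=(1-2me+e^2)N-(1-m^2)e^2 .\label{eq:N}
\end{align}
(In the last equality, the terms without $s$ sum to $me^3-(2+m^2)e^2+3me-1$ on both sides.) As $M\ge1-m^2/4>0$, we get $D_+>0$. The two multipliers are related by
\[
1-2me+e^2=1-2ez-e^2=M^2-e^2(1+z^2).
\]
Together with $N=s-mz-(1-m^2)$, this turns \eqref{eq:N} into
\begin{equation}\label{eq:key}
N_+=M^2N-e^2R,\qquad R=(1+z^2)(s-mz)-(1-m^2)z^2 .
\end{equation}
Now $s-mz\ge(1-m)s$ and $z^2\le s|z|\le\frac12s(1+z^2)$, so
\begin{equation}\label{eq:R}
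R\ge s(1+z^2)\Big(1-m-\frac{1-m^2}2\Big)\ge\frac{(1-m)^2}2\,s .
\end{equation}
Dividing \eqref{eq:key} by $D_+^2=M^2D^2\le16$ gives $\Phi_+=\Phi-e^2R/D_+^2\le\Phi-\frac1{32}(1-m)^2se^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:rank1}}\label{app:rank1}

The case $n=1$ is covered by Section \ref{sec:scalar}, so let $n\ge2$. Rescale as before and keep the notation $m,s,z,e,M,N,D,R,\Phi$. The hypothesis is $m\le\frac15$ and $s_0\le2-2m$. Put
\[
G=\norm{x}^2\norm{y}^2-z^2\ge0,\qquad \delta=\tfrac12(\norm{x}^2-\norm{y}^2),
\qquad\text{so that}\quad s^2=\delta^2+z^2+G .
\]
The rescaled loss is $\frac12((n-1)m^2+e^2+G)$, so the global minima are the points with $e=G=0$. GD acts on the $n\times2$ matrix $(x\ \ y)$ by
\[
(x_+\ \ y_+)=(x\ \ y)\,T,\qquad
T=\begin{pmatrix}1-\norm{y}^2&m\\ m&1-\norm{x}^2\end{pmatrix}
=(1-s)I_2+\begin{pmatrix}\delta&m\\ m&-\delta\end{pmatrix}.
\]
Expanding gives $\norm{x_+}^2=\norm{x}^2+2(ez-G)+(e^2+G)\norm{y}^2$, the symmetric formula for $\norm{y_+}^2$, and $z_+=(1+e^2)z+2es-(m+e)G$. Since $G$ is the Gram determinant of $x$ and $y$, we obtain
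\begin{align}
s_+&=(1+e^2)s+2ez-(2-s)G, & e_+&=e(M-2s)+(m+e)G,\label{eq:rec1}\\
\delta_+&=(1-e^2-G)\,\delta, & G_+&=(\det T)^2\,G .\label{eq:rec2}
\end{align}

\begin{lemma}[Descent]\label{lem:descent1}
Let $0<m\le\frac15$. GD preserves the bounded set $\Omega=\{D>0,\ \Phi\le1/(4m^2)\}$, and on this set
\[
\Phi_+\le\Phi-\tfrac1{1024}\,s(e^2+G).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rank1}]
\emph{The null set.} Discard the initial points for which $G_0=0$, or $\det T_k=0$ for some $k$. As in Appendix \ref{app:scalar}, they form a null set: $G_0$ is not identically zero for $n\ge2$, and $\det T_k=1-m^2\ne0$ at the origin. (Under the rule \eqref{eq:rule}, $m=1/c<1$ at the origin.) For the remaining points $G_k>0$, and hence $x_k+y_k\ne0$, for all $k$.

\emph{Alignment.} By \eqref{eq:init}, $D_0>2m$ and $N_0\le(2-2m)+m(2-m)-1\le1$, so the trajectory starts in $\Omega$. By Lemma \ref{lem:descent1} and the lower bound on $\Phi$, it is bounded and $s_k(e_k^2+G_k)\to0$. Since $G^{3/2}\le sG$, we get $G_k\to0$. As in Appendix \ref{app:scalar}, now using \eqref{eq:rec1}, we have $e_k^2|m-e_k|\to0$ and $e_{k+1}-e_k\to0$. So $e_k$ tends to $0$ or to $m$.

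In the second case $s_k\to0$. But $p=x+y$ satisfies $p_+=(1+m-s)p+\delta(x-y)$, so
\[
p^\top p_+=(1+m-s)\norm{p}^2+2\delta^2,\qquad\text{whence}\quad\norm{p_+}\ge(1+m-s)\norm{p}.
\]
Since $p_k\ne0$, this contradicts boundedness. Thus $e_k\to0$, and $\cos\angle(x_k,y_k)=z_k/\sqrt{z_k^2+G_k}\to1$.

\emph{Balancing.} By \eqref{eq:rec2}, $\delta_k$ is eventually monotone, and so it converges. Put $r_k=\sqrt{\delta_k^2+m^2}$. From $s^2=\delta^2+z^2+G$, the sequences $s_k$ and $r_k$ have a common limit $s_\infty$. The eigenvalues of $T_k$ are $1-s_k\pm r_k$, so $G_{k+1}/G_k\to(1-2s_\infty)^2$. As $G_k\to0$, this forces $s_\infty\le1$.

\emph{Convergence.} The squared lengths $s_k\pm\delta_k$ of $x_k$ and $y_k$ converge, so only their directions remain. The number $t_k=r_k+\delta_k$ is a positive, continuous, increasing function of $\delta_k$. It is therefore eventually monotone with a positive limit, and $\sum_k|t_{k+1}-t_k|<\infty$. The vector $(t_k,m)^\top$ is an eigenvector of $T_k$ with eigenvalue $\lambda_k=1-s_k+r_k\to1$. Hence $w_k=t_kx_k+my_k$ satisfies
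\[
w_{k+1}=\lambda_kw_k+(t_{k+1}-t_k)\,x_{k+1}.
\]
For large $k$ we have $\lambda_k>0$, and $\norm{w_k}^2\ge2mt_kz_k$ is bounded away from zero. So
\[
\left\|\frac{w_{k+1}}{\norm{w_{k+1}}}-\frac{w_k}{\norm{w_k}}\right\|
\le\frac{2\norm{w_{k+1}-\lambda_kw_k}}{\norm{w_{k+1}}}=O(|t_{k+1}-t_k|),
\]
and the direction of $w_k$ converges. Since $w_k$ is a positive combination of $x_k$ and $y_k$, whose angle tends to zero, both have this limiting direction. Thus $(x_k,y_k)$ converges to a point with $e=G=0$ and $s\le1$. Undoing the rescaling gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent1}]
The bounds $D\le4$, $s<2+m$, $N+D>1-m$ and \eqref{eq:R} from Appendix \ref{app:scalar} do not involve the update, so they hold on $\Omega$. Also $D\ge m$ on $\Omega$, since otherwise $N>1-2m\ge\frac35$ and $\Phi>3/(5m^2)$. Hence $\theta=1-m^2/D$ lies in $[1-m,1]$.

The formulas \eqref{eq:rec1} differ from \eqref{eq:rec} only by multiples of $G$, and $D$ and $N$ are affine in $(s,e)$. So \eqref{eq:D} and \eqref{eq:key} become
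\[
D_+=MD+(D-m^2)G=(M+\theta G)D,\qquad N_+=M^2N-e^2R+(N-1+m^2)G .
\]
Therefore $D_+>0$ and
\[
D_+^2\,(\Phi-\Phi_+)=e^2R+G\,(1-m^2+\kappa N),\qquad\kappa=2M\theta+\theta^2G-1 .
\]
We have $R\ge s/64$ by \eqref{eq:R}, and $D_+^2\le16$. It remains to show that $1-m^2+\kappa N\ge s/64$.

From $M\ge1-m^2/4$, $1-m\le\theta\le1$ and $z^2+G\le s^2$, we get
\[
0\le\kappa\le2M+G-1=1-2mz+2z^2+G\le1+2s(m+s).
\]
If $N\ge0$, then $1-m^2+\kappa N\ge1-m^2\ge s/64$. If $N<0$, we use $-N\le(1-m)(1+m-s)$ to get
\[
1-m^2+\kappa N\ge(1-m)\,s\,\big[1-2(m+s)(1+m-s)\big]
\ge(1-m)\,s\Big[1-\frac{(1+2m)^2}2\Big]\ge\frac45\cdot\frac s{50}\ge\frac s{64}.
\]
This proves the descent inequality, and with it the invariance of $\Omega$.
\end{proof}

\end{document}
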